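\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\QM}{\mathcal{Q}}
\newcommand{\BM}{\mathcal{B}}
\newcommand{\CM}{\mathcal{C}}
\newcommand{\GB}{\mathcal{G}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\putinarsos}{\texttt{Putinarsos}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{On Exact Putinar's Representations of Least Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
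\maketitle

\begin{abstract}
We study the cost of requiring the least possible degree in an exact Putinar's representation, as Algorithm~$\putinarsos$ of Magron and Safey El Din does.

We first construct one fixed system of constraints, which contains those of the unit cube and defines a set with nonempty interior, together with positive integer polynomials of degree at most six and bit size $\tau$. Each polynomial lies in the interior of the first truncated quadratic module that contains it. Yet all its rational representations of that degree have bit size $2^{2^{\Omega(\tau)}}$, while the next even degree offers one of total size $2^{\bigo(\tau)}$. For fixed constraints and input degree, this doubly exponential order is optimal. It rules out the singly exponential bound stated for the output of the algorithm. When the constraints may vary, the lower bound becomes triply exponential in the number of variables. Next, for a second fixed system of constraints, we prove that computing the least degree is EXPTIME-hard, although positivity itself is decidable in polynomial time.
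\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X=(X_1,\dots,X_n)$ be variables and let $S\subset\R^n$ be defined by inequalities $g_1\ge0,\dots,g_\ell\ge0$ with integer coefficients. We are interested in the size of exact certificates for the positivity on $S$ of a polynomial $f\in\Z[X]$. We write $d$ for a bound on the degrees of the input and $\tau$ for a bound on the bit size of its coefficients.

When the constraints generate an archimedean quadratic module, a positive $f$ can be written as $\sigma_0+\sum_j\sigma_jg_j$, where the $\sigma_j$ are sums of squares (SOS)~\cite{Putinar}. For each even bound $D$ on the degrees of the summands, the search for such a representation is a semidefinite program (SDP)~\cite{Lasserre}. One usually increases $D$ until this program becomes feasible. We call the resulting value the \emph{least degree} of $f$ and denote it by $D(f)$.

Much is known about the magnitude of $D(f)$. The exponential bound of~\cite{NS} was replaced in~\cite{BM} by a bound that is polynomial in the ratio between the norm of $f$ and its minimum. Optimal worst-case rates are announced in~\cite{Optimal}. Lower bounds go back to a univariate example of Stengle~\cite{Stengle}, whose relaxations were recently solved exactly by Henrion~\cite{Henrion}.

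To obtain \emph{rational} certificates, one corrects a numerical solution of the SDP, by projection~\cite{PP} or by means of perturbation terms~\cite{MS18}. Algorithm~$\putinarsos$ from~\cite{MS18} first computes $D(f)$, and then looks for a rational representation of this degree. The bound stated in~\cite[Theorem~5.6]{MS18} for the bit size of its output is $\bigo(2^{\tau d^{nC_S}})$, where $C_S$ depends on the constraints. For fixed constraints and fixed $d$, this is $2^{\bigo(\tau)}$. The complexity estimates of~\cite{MS18} were later revised in~\cite{MS21}.

The lower bounds on bit size that we know of rely on repeated squaring, as in Khachiyan's example of an SDP with only huge solutions (see~\cite{PT}). They are due to O'Donnell~\cite{ODonnell}, Raghavendra and Weitz~\cite{RW}, and Hakoniemi~\cite{Hakoniemi}. Each squaring takes new variables, and the bounds are singly exponential in the length of the input. In O'Donnell's example, raising the degree already restores a small certificate. In the opposite direction, a fixed level of the hierarchy can be solved approximately in polynomial time on explicitly bounded sets which contain a ball that is not too small~\cite{GPS}.

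These results leave two questions about~$\putinarsos$. The analysis in~\cite{MS18} estimates the admissible perturbation at a large degree, supplied by~\cite{NS}, whereas the algorithm works at degree $D(f)$. Does this distinction matter, even for fixed constraints? And how hard is it to find $D(f)$ in the first place?

\textit{Main contributions.} We answer both questions. All our sets have nonempty interior, and their descriptions contain the constraints $1-X_i^2\ge0$. They therefore satisfy the hypotheses of~\cite[Section~5]{MS18}.

In Section~\ref{sec:size}, we give one fixed set $S$ and polynomials $f$ of degree at most $6$ such that every rational representation of degree $D(f)$ has bit size $2^{2^{\Omega(\tau)}}$ (Theorem~\ref{th:size}). Such representations exist, because $f$ is interior to the corresponding cone. At degree $D(f)+2$, total size $2^{\bigo(\tau)}$ is enough. Hence the output bound of~\cite[Theorem~5.6]{MS18} fails for~$\putinarsos$ as written, and for any algorithm that returns a representation of least degree. The doubly exponential order is optimal (Remark~\ref{rk:upper}). If the constraints and the number of variables may vary, the lower bound is triply exponential in $n$ (Corollary~\ref{th:triple}).

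In Section~\ref{sec:hard}, we prove that computing $D(f)$ is EXPTIME-hard for another fixed set, again with $\deg f\le6$ (Theorem~\ref{th:hard}). So the first loop of~$\putinarsos$ has no polynomial time substitute, even in fixed dimension. This conclusion needs no complexity conjecture.

Both results come from one construction, which encodes an SDP of size $m^{\bigo(1)}$ in a polynomial with $\bigo(\log m)$ bits. Section~\ref{sec:stengle} adds a stability estimate to Henrion's solution of Stengle's example. In Section~\ref{sec:transfer}, we use it to show that, at the least degree, leading coefficients of the multipliers act as unknown functions of prescribed subsets of the variables. In Section~\ref{sec:grid}, we let these functions store arrays indexed by a grid.

The number of variables in our fixed sets is a large constant, which we have not tried to reduce, and their descriptions are degenerate by design. We make no claim for standard descriptions of balls or cubes, nor for Polya's representations.

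\section{Preliminaries}
\label{sec:prelim}

A set $S$ always comes with a list of nonzero constraints $g_1,\dots,g_\ell\in\Z[X]$, and we put $g_0:=1$. For even $D$, a \emph{representation of degree $D$} of $f$ is an identity
\[
f=\sum_{j=0}^{\ell}\sum_l c_{jl}\,s_{jl}^2\,g_j,\qquad c_{jl}\ge0,\quad \deg(s_{jl}^2g_j)\le D .
\]
The polynomials having one form a convex cone $\QM_D(S)\subset\R[X]_{\le D}$, and $D(f)$ is the least even $D$ with $f\in\QM_D(S)$. The representation is \emph{rational} if the weights $c_{jl}$ and the coefficients of the $s_{jl}$ are rational. Its \emph{bit size} is then the largest binary length of a numerator or denominator among them, and its \emph{total size} is the length of its dense encoding. We write $\|f\|_1$ for the sum of the absolute values of the coefficients of $f$.

\begin{assumption}
\label{hyp}
The set $S$ has nonempty interior, and $1-X_i^2$ is one of its constraints for every variable $X_i$.
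\end{assumption}

Given variables $x=(x_1,\dots,x_\nu)$, we denote by $\BM_D$ the cone defined like $\QM_D(S)$ from the constraints $x_k(1-x_k)$. Its squares may involve further variables. By the Markov--Luk\'acs theorem, a univariate polynomial of degree at most $D$ which is non-negative on $[0,1]$ lies in $\BM_D$. The next three lemmas are standard.

\begin{lemma}
\label{th:cube}
(a) If $\deg F\le 2e$, then $\|F\|_1+F$ has a representation of degree $2e$ with the constraints $1-X_i^2$.

(b) If $F\in\R[x]$ has degree at most $e$ and $|F|\le1$ on $[0,1]^\nu$, then $(2e+2)^\nu-F\in\BM_{2e}$.

In both cases, only the variables occurring in $F$ are needed.
\end{lemma}
\begin{proof}
(a) For monomials $\mu,\mu'$ of degree at most $e$, one has
\[
2(1\pm\mu\mu')=(\mu\pm\mu')^2+(1-\mu^2)+(1-\mu'^2).
\]
Moreover, $1-\mu^2$ is a telescoping sum of squares of monomials multiplied by polynomials $1-X_i^2$.

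(b) Expand $F$ in the products $T=\prod_kT_{\alpha_k}(2x_k-1)$ of Chebyshev polynomials. There are at most $(e+1)^\nu$ coefficients, each of absolute value at most $2^\nu$. One has $2(1\pm T)=(1\pm T)^2+1-T^2$. The polynomial $1-T^2$ telescopes as in~(a), because $1-T_j(2x_k-1)^2$ is $x_k(1-x_k)$ times a square.
\end{proof}

\begin{lemma}
\label{th:norm}
Fix polynomials $g_j$ which are all positive at some point of $(-1,1)^n$. If $F=\sum_{j,l}s_{jl}^2g_j$ with $\deg s_{jl}\le e$ and $e\ge1$, then $\sum_{j,l}\|s_{jl}\|_1^2\le2^{\bigo(e)}\|F\|_1$.
\end{lemma}
\begin{proof}
On a fixed box around this point, the $g_j$ are bounded below by a positive constant and $|F|\le\|F\|_1$. So the integral of $\sum s_{jl}^2$ over the box is $\bigo(\|F\|_1)$. Now expand each $s_{jl}$ in the orthonormal Legendre basis of the box. Up to degree $e$, this basis has $2^{\bigo(e)}$ elements, each with $\|\cdot\|_1\le2^{\bigo(e)}$.
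\end{proof}

The following is a form of the perturbation and absorption method of~\cite{MS18}.

\begin{lemma}
\label{th:round}
Fix $S$ satisfying Assumption~\ref{hyp}. Let $f\in\Z[X]$ have bit size $\tau$, and suppose that $f-2^{-e}\in\QM_D(S)$ with $e\in\N$. Then $f$ is interior to $\QM_D(S)$ in $\R[X]_{\le D}$. It has a rational representation of degree $D$ whose total size is polynomial in $D+\tau+e$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{th:cube}(a). For the second, write $f-2^{-e}=\sum s_{jl}^2g_j$ with $D^{\bigo(1)}$ squares, and round the coefficients of the $s_{jl}$ to multiples of $2^{-e'}$. By Lemma~\ref{th:norm}, the resulting error $R$ satisfies $\|R\|_1\le2^{-e}$ for some $e'=\bigo(D+\tau+e)$. The proof of Lemma~\ref{th:cube}(a) gives an explicit rational representation of $2^{-e}+R$.
\end{proof}

\begin{remark}
\label{rk:extra}
Algorithm~$\putinarsos$ also allows terms $c_\alpha(1-X^{2\alpha})$ with $c_\alpha\ge0$ and $2|\alpha|\le D$. Under Assumption~\ref{hyp}, telescoping removes these terms without increasing the degree or the bit size. So our lower bounds apply to its output.
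\end{remark}

\section{Stability in Stengle's example}
\label{sec:stengle}

Stengle's example is the minimization of $u:=1-y^2$ subject to $u^3\ge0$. Let $T:=T_N$ and $U:=U_{N-1}$ be the Chebyshev polynomials of the first and second kinds in $y$. Put
\[
\varphi_N:=1+(N^2-1)u,\qquad q:=yT+NuU,\qquad r:=U',\qquad\rho:=ur .
\]
The classical relations $T^2+uU^2=1$, $T'=NU$ and $uU'=yU-NT$ give
\begin{equation}
\label{eq:id}
\varphi_N=q^2+u^3r^2,\qquad q'=-(N^2-1)T,\qquad\rho T=Uq-N .
\end{equation}
In particular $\deg q=N+1$. The polynomial $r$ has degree $N-2$ and leading coefficient $(N-1)2^{N-1}$.

\begin{example}
For $N=3$, the first identity reads $9-8y^2=(8y^4-12y^2+3)^2+(8y)^2(1-y^2)^3$.
\end{example}

This certificate, the distribution of the roots of $q$, the orthogonality relation~(b) below and the measure $L$ of Proposition~\ref{th:stable} are due to Henrion~\cite{Henrion}. We reprove what we use, since we need quantitative versions. From now on $N\ge16$, and
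\[
\omega:=256,\qquad P:=\rho^2/N^2 .
\]

\begin{lemma}
\label{th:roots}
(a) The set $Z$ of roots of $q$ is symmetric about $0$. It consists of $N-1$ points of $(-1,1)$ and of two points $\pm y_0$ with $1<y_0<2$. One has $|u|\ge N^{-2}$ on $Z$.

(b) The polynomial $\rho$ has no zero on $Z$, and $\sum_{y\in Z}\rho(y)s(y)=0$ whenever $\deg s\le N-1$.

(c) The polynomials $P+q^2-1/\omega$ and $\omega+q^2-P$ are non-negative on $\R$.
\end{lemma}
\begin{proof}
(a) The polynomial $q$ is even or odd. At the $N$ roots of $T$, the values $q=NuU$ alternate in sign, which gives $N-1$ roots in $(-1,1)$. Also $q(1)=1$ and $q'\le-(N^2-1)$ on $[1,\infty)$, which gives $\pm y_0$. Since $|q'|\le N^2$ on $[-1,1]$, the inner roots satisfy $u\ge1-|y|\ge N^{-2}$. At $\pm y_0$ one has $\varphi_N=u^3r^2\le0$, so that $u\le-1/(N^2-1)$.

(b) By~\eqref{eq:id}, $\rho q'=N(N^2-1)$ on $Z$. By Lagrange interpolation, $\sum_Zs/q'$ is the coefficient of $y^N$ in $s$, which is zero.

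(c) Let $y_1:=1+2/(N^2-1)=\cosh\vartheta$. Then $\vartheta^2\le4/(N^2-1)$, so $N\vartheta\le2.1$. For $|y|\le y_1$ and $j\le N$, this gives $|T_j(y)|\le5$. Since $U=\sum_{j=0}^{N-1}T_{|N-1-2j|}$, we get $|U|\le5N$. Hence $|\rho|\le15N$ and $P\le225$. The last identity of~\eqref{eq:id} gives $1\le5\sqrt P+5|q|$, whence $P+q^2\ge1/50$.

For $|y|\ge y_1$, the bound on $q'$ gives $q^2\ge1$. The first identity of~\eqref{eq:id} gives $\rho^2=N^2-1+(q^2-1)/(y^2-1)$. As $y^2-1\ge N^{-2}$, we obtain $P\le1+q^2$.
\end{proof}

For univariate polynomials, put $\|s\|^2:=\sum_Zs^2$ and $\langle s_1,s_2\rangle:=\sum_Zu\,s_1s_2$. This bilinear form is indefinite, because $u(\pm y_0)<0$.

\begin{lemma}
\label{th:coercive}
If $\deg s\le N-3$, then $\langle s,s\rangle\ge\eta\|s\|^2$, where $\eta:=1/(81N^6)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{th:roots}(b), $s$ is orthogonal to $r$, $yr$ and $y^2r$, and $\langle r,r\rangle=\langle r,yr\rangle=0$. Using $y^2=1-u$, we deduce that $\langle yr,yr\rangle=\langle r,y^2r\rangle=-\|\rho\|^2$. By symmetry, $\langle yr,y^2r\rangle=0$.

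Choose $\alpha,\beta\in\R$ such that $\tilde s:=s-(\alpha+\beta y)r$ vanishes at $\pm y_0$. Then
\[
\langle\tilde s,\tilde s\rangle=\langle s,s\rangle-\beta^2\|\rho\|^2,\qquad
\langle\tilde s,yr\rangle=\beta\|\rho\|^2,\qquad
\langle\tilde s,y^2r\rangle=\alpha\|\rho\|^2 .
\]
The first equality and Lemma~\ref{th:roots}(a) give $\langle s,s\rangle\ge N^{-2}\|\tilde s\|^2$. By the Cauchy--Schwarz inequality, the other two give $|\beta|\,\|\rho\|\le2\|\tilde s\|$ and $|\alpha|\,\|\rho\|\le4\|\tilde s\|$. Since $\|r\|\le N^2\|\rho\|$, we conclude with
\[
\|s\|\le\|\tilde s\|+(|\alpha|+2|\beta|)\|r\|\le9N^2\|\tilde s\| .\qedhere
\]
\end{proof}

The next result shows that, after a small perturbation of the constraint, the contribution of a square is controlled by its leading coefficient alone.

\begin{proposition}
\label{th:stable}
Let $L$ denote integration against the probability measure on $Z$ with weights proportional to $u^{-2}$. Then $L(\varphi_N)=0$ and $\lambda:=L(\rho^2)\ge1$. Let $s=\alpha r+s_0$ with $\alpha\in\R$ and $\deg s_0\le N-3$. For all reals $a,b\ge0$ with $2a+b\le\eta$, one has
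\[
L\bigl(s^2u^2(u-a+b)\bigr)\ge-\lambda\alpha^2\,(2a-b/2).
\]
\end{proposition}
\begin{proof}
Let the weights be $c\,u^{-2}$. By~\eqref{eq:id}, $L(\varphi_N)=c\langle r,r\rangle=0$. By Lemma~\ref{th:roots}(c), $\rho^2\ge N^2/\omega\ge1$ on $Z$, so $\lambda=c\|r\|^2\ge1$. The left-hand side of the last claim equals $c\,(\langle s,s\rangle-a\|s\|^2+b\|s\|^2)$. It remains to combine $\langle s,s\rangle=\langle s_0,s_0\rangle\ge\eta\|s_0\|^2$ with
\[
\tfrac12\alpha^2\|r\|^2-\|s_0\|^2\le\|s\|^2\le2\alpha^2\|r\|^2+2\|s_0\|^2 .\qedhere
\]
\end{proof}

\section{Representations with separated variables}
\label{sec:transfer}

This section converts an inequality in unknown polynomials, each depending on its own set of variables, into a membership problem for $\QM_D(S)$.

A \emph{pattern} consists of variables $x=(x_1,\dots,x_\nu)$ and $\xi=(\xi_1,\dots,\xi_{n_\xi})$ and, for $i=1,\dots,p$, of a set $I_i\subseteq\{1,\dots,\nu\}$ and two SOS quartic forms $a_i,b_i\in\Z[\xi]$. Implied constants in this section depend only on the pattern. Let $\gamma\in\Z[x,\xi]$ have degree at most $2$ in $x$ and be homogeneous of degree $4$ in $\xi$. For a tuple $t$ of polynomials $t_i\in\R[x_{I_i}]$, put
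\[
\Phi^+(t):=\gamma+\sum_{i=1}^pt_i\,(\omega a_i-b_i/\omega),\qquad
\Phi^-(t):=\gamma+\sum_{i=1}^pt_i\,(a_i/\omega-\omega b_i).
\]
For non-negative $t_i$, these are a relaxed and a strengthened version of $\gamma+\sum_it_i(a_i-b_i)$. We write $|\xi|$ for the Euclidean norm.

\begin{theorem}
\label{th:transfer}
For each pattern, there are a set $S$ satisfying Assumption~\ref{hyp} and an even integer $D_0$ with the following property. Let $N$ be large enough, let $D:=2N+D_0$, and let $M$ be an integer with $N^{10}(\|\gamma\|_1+1)\le M\le2^N$. There is $f\in\Z[X]$ of degree at most $6$, whose coefficients are fixed integer polynomials in $N$, $M$ and the coefficients of $\gamma$, such that:

(i) $f-1\in\QM_{D+2}(S)$.

(ii) Every representation of $f$ of degree $D$ yields SOS polynomials $t_i\in\R[x_{I_i}]$ with $\Phi^+(t)\ge0$ on $[0,1]^\nu\times\R^{n_\xi}$. If the representation has degree $D-2$, then $t=0$. If it is rational, $I_i=\emptyset$ and $t_i>0$, then its bit size is at least $(\log_2(1/t_i)-5N)/3$.

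(iii) Let $t_i\in\R[x_{I_i}]$ be SOS of degree at most $N-2$, with $t_i\le M/N^{\nu+2}$ on $[0,1]^\nu$. If $\Phi^-(t)-\varepsilon|\xi|^4\in\BM_{2N}$ for some $\varepsilon\ge0$, then $f-\varepsilon/(\varepsilon+N^8)\in\QM_D(S)$.
\end{theorem}

\subsection{Construction}

We introduce variables $Y_1,\dots,Y_p$ and put $y_i:=2Y_i$ and $u_i:=1-y_i^2$. The \emph{critical} polynomials are
\[
g_i:=u_i^2(u_i-a_i+b_i),\qquad u_i^3,\qquad u_i^3\,x_k(1-x_k)\quad(k\in I_i),
\]
for $i=1,\dots,p$. They have degree at most $8$. The \emph{ordinary} polynomials are $1$, the $x_k(1-x_k)$ and the $1-\xi_k^2$.

Next, we introduce a variable $v_{ik}$ for each $i$ and each $k\in I_i$. Let $X':=(Y,x,\xi,v)$, and let $\pi:\R[X']\to\R[Y,x,\xi]$ be the substitution $v_{ik}\mapsto Y_ix_k$. Put $V_e:=\pi(\R[X']_{\le e})$. By pairing factors $Y_i$ with factors $x_k$, one sees that
\begin{equation}
\label{eq:free}
\R[Y_i]_{\le e}\cdot\R[x_{I_i}]_{\le e}\subseteq V_e .
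\end{equation}
The toric ideal $\ker\pi$ has a Gr\"obner basis $\GB$, for a graded monomial order, whose elements are differences of two monomials~\cite[Chapter~4]{Sturmfels}. Let $\Delta\ge2$ be an even bound on their degrees, and let $D_0:=\Delta+8$.

Finally, let $X:=(X',h,z)$ with two new variables $h,z$. For $g\in\R[X']$ and $e\ge\deg g$, write $g^{[e]}:=h^eg(X'/h)$. The constraints of $S$ are:
\begin{enumerate}
\item[(S1)] $g^{[\Delta+12]}+z^2$, for $g$ critical;
\item[(S2)] $g^{[\Delta]}+z^2$, for $g$ ordinary or $g\in\pm\GB$;
\item[(S3)] $1-X_j^2$, $\ (1-h^2)(1-X_j^2)$ and $z^2(1-C^2X_j^2)$, for every variable $X_j$ of $X$.
\end{enumerate}
The positive integer $C$ is chosen in Lemma~\ref{th:thick} below. All constraints are positive when $z=1/(2C)$ and the other variables vanish, so Assumption~\ref{hyp} holds. We define
\[
F:=M\sum_{i=1}^p\varphi_N(y_i)+\gamma+(N^4|\xi|^2-1)^2,\qquad
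f:=F^{[6]}+z^2+M^3(1-h^2).
\]
For large $N$, one has $\|F\|_1+1\le M^2\le4^N$.

\subsection{Existence of representations}

Let $\CM_N\subset\R[Y,x,\xi]$ be the cone of sums of terms $s^2g$, where either $g$ is critical and $s\in V_{N-2}$, or $g$ is ordinary and $s\in V_{N+3}$.

\begin{lemma}
\label{th:cone}
For large $N$, one has $F-1\in\CM_{N+1}$. Under the hypotheses of Theorem~\ref{th:transfer}(iii), one has $F-\varepsilon/(\varepsilon+N^8)\in\CM_N$.
\end{lemma}
\begin{proof}
We have $\varphi_N=\vartheta\varphi_{N+1}+1-\vartheta$ with $\vartheta:=(N^2-1)/(N^2+2N)$, and $1-\vartheta\ge1/N$. By~\eqref{eq:id}, $\varphi_{N+1}(y_i)\in\CM_{N+1}$. Lemma~\ref{th:cube}(a) and the identity $1-x_k^2=(1-x_k)^2+2x_k(1-x_k)$ give $\|\gamma\|_1+\gamma\in\CM_{N+1}$. Since $M/N\ge\|\gamma\|_1+1$, the first claim follows.

For the second claim, fix $i$ and evaluate $q,r,P$ at $y_i$. From~\eqref{eq:id} we get
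\begin{align*}
M\varphi_N(y_i)-t_i(a_i/\omega-\omega b_i)={}&N^{-2}t_i\,r^2g_i+(M-N^{-2}t_i)\,r^2u_i^3\\
&+t_ia_i\,(P+q^2-1/\omega)+t_ib_i\,(\omega+q^2-P)\\
&+q^2(M-Nt_i)+q^2t_i\,(N-a_i-b_i).
\end{align*}
For $N\ge2^\nu$, Lemma~\ref{th:cube}(b) shows that $M-Nt_i$ and $M-N^{-2}t_i$ lie in $\BM_{2N-4}$, with representations in the variables $x_{I_i}$ only. By~\eqref{eq:free}, the first line of the right-hand side is thus a sum of critical terms with $s\in V_{N-2}$.

By Lemma~\ref{th:roots}(c), the two brackets of the second line are SOS in $y_i$ of degree $2N+2$. For large $N$, Lemma~\ref{th:cube}(a) represents $N-a_i-b_i$ in degree $4$ with the constraints $1-\xi_k^2$. By~\eqref{eq:free} again, the last two lines are sums of ordinary terms with $s\in V_{N+1}V_2\subseteq V_{N+3}$.

Summing over $i$ gives $F-\Phi^-(t)-(N^4|\xi|^2-1)^2\in\CM_N$. To conclude, note that $\BM_{2N}\subset\CM_N$ and that $\varepsilon|\xi|^4+(N^4|\xi|^2-1)^2-\varepsilon/(\varepsilon+N^8)$ is a square.
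\end{proof}

The variables $h$ and $z$ let us impose the equations $v_{ik}=Y_ix_k$ while keeping a nonempty interior. The next lemma shows that this does not destroy representations.

\begin{lemma}
\label{th:thick}
One can choose $C$, depending only on the pattern, so that the following holds for large $N$. Let $G\in\R[Y,x,\xi]$ satisfy $\deg G\le6$ and $\|G\|_1\le4^N$, and suppose that $G-\varepsilon\in\CM_N$ with $0\le\varepsilon\le1$. Let $D:=2N+D_0$ and $K\ge D(\|G\|_1+1)$. Then $G^{[6]}+z^2+K(1-h^2)-\varepsilon\in\QM_D(S)$.
\end{lemma}
\begin{proof}
Write $G-\varepsilon=\sum s^2g$ as in the definition of $\CM_N$. Each $s$ has degree at most $2N+6$. The critical and ordinary polynomials are positive at $Y=0$, $\xi=0$, $x=(\frac12,\dots,\frac12)$. So Lemma~\ref{th:norm} gives $\sum\|s\|_1^2\le2^{\bigo(N)}$.

We lift each $s$, monomial by monomial, to $\tilde s\in\R[X']$ with the same norm. Its degree is at most $N-2$ if $g$ is critical, and at most $N+3$ otherwise. Then $R:=G-\varepsilon-\sum\tilde s^2g$ lies in $\ker\pi$, has degree at most $2N+8$, and satisfies $\|R\|_1\le2^{\bigo(N)}$.

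A reduction step modulo $\GB$ replaces a monomial by a smaller monomial. So each monomial of $R$ reaches its normal form in $N^{\bigo(1)}$ steps, and these normal forms cancel. Hence $R=\sum_{g\in\GB}R_g\,g$ with $\deg R_g\le2N+8$ and $\|R_g\|_1\le2^{\bigo(N)}$. We write each $R_g$ as a difference of two SOS, using $4\mu\mu'=(\mu+\mu')^2-(\mu-\mu')^2$. This gives an identity
\[
G-\varepsilon=\sum_g\sigma_g\,g\quad\text{in }\R[X'],
\]
where $g$ is critical, ordinary or in $\pm\GB$. Here $\sigma_g$ is SOS of degree at most $e_g$, with $e_g:=2N-4$ for critical $g$ and $e_g:=2N+8$ otherwise. Moreover $\sum_g\|\sigma_g\|_1\le C^{2N-4}$ for an integer $C$ depending only on the pattern. This is our choice of $C$.

Homogenizing in degree $D$ and adding $z^2$ yields
\[
h^{D-6}G^{[6]}-\varepsilon h^D+z^2=\sum_g\sigma_g^{[e_g]}\bigl(g^{[D-e_g]}+z^2\bigr)+z^2\Bigl(1-\sum_g\sigma_g^{[e_g]}\Bigr).
\]
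The first sum lies in $\QM_D(S)$, by (S1) and (S2). Written in the rescaled variables $CX_j$, the polynomial $\sum_g\sigma_g^{[e_g]}$ has norm at most $1$. By Lemma~\ref{th:cube}(a) and (S3), the last term lies in $\QM_{2N+10}(S)\subseteq\QM_D(S)$.

The polynomial in the statement exceeds the left-hand side by
\[
(1-h^{D-6})\bigl(\|G\|_1+G^{[6]}\bigr)+\Bigl(K(1-h^2)-\|G\|_1(1-h^{D-6})-\varepsilon(1-h^D)\Bigr).
\]
Since $1-h^{D-6}$ is $1-h^2$ times an SOS, the first summand lies in $\QM_D(S)$, by Lemma~\ref{th:cube}(a) and (S3). So does the second, because $l(1-h^2)-(1-h^{2l})$ is non-negative on $\R$, hence SOS, for every integer $l\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:transfer}}

Claims (i) and (iii) follow from Lemma~\ref{th:cone} and from Lemma~\ref{th:thick}, applied with $G=F$ and $K=M^3$, at $N+1$ and at $N$ respectively.

For (ii), take a representation of $f$ of degree $D$. In a term $c\,s^2g$ whose constraint $g$ is of type (S1), one has $2\deg s\le D-\Delta-12$, that is, $\deg s\le N-2$. We substitute $h=1$, $z=0$ and $v_{ik}=Y_ix_k$. Then $f$ becomes $F$, and the constraints (S1) become the critical polynomials.

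After the substitution, such an $s$ has degree at most $N-2$ in $Y_i$. A monomial of $s$ can reach this degree only if all its factors are among $Y_i$ and the $v_{ik}$, $k\in I_i$. Hence $s$ becomes
\[
\alpha_s\,r(y_i)+s_0,\qquad\text{with }\alpha_s\in\R[x_{I_i}]\text{ and }\deg_{Y_i}s_0\le N-3 .
\]
We define $t_i:=\lambda\sum c\,\alpha_s^2$, where the sum runs over the terms attached to $g_i$.

Now fix $x\in[0,1]^\nu$ and $\xi$ with $|\xi|=N^{-2}$. We integrate the substituted identity, applying $L$ in each of $y_1,\dots,y_p$. The left-hand side gives $\gamma(x,\xi)$. On the support of the measure, all variables of $X$ take values in $[-1,1]$, and the constraints (S2) and (S3) are non-negative. The terms attached to $u_i^3$ and $u_i^3x_k(1-x_k)$ have non-negative integrals, by Proposition~\ref{th:stable} with $a=b=0$. For large $N$ we have $2a_i(\xi)+b_i(\xi)=\bigo(N^{-8})\le\eta$, so this proposition also applies to the terms attached to $g_i$. We obtain
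\[
\gamma(x,\xi)\ge-\sum_it_i(x)\bigl(2a_i(\xi)-b_i(\xi)/2\bigr).
\]
Thus $\Phi^+(t)\ge0$ when $|\xi|=N^{-2}$, and then for all $\xi$ by homogeneity.

If the representation has degree $D-2$, then $\deg s\le N-3$ in all these terms, so $t=0$. Finally, let $I_i=\emptyset$ and $t_i>0$. Let $s_*$ denote the coefficient of $Y_i^{N-2}$ in $s\in\R[X]$, so that $s_*=(N-1)2^{2N-3}\alpha_s$. As $\lambda\ge1$, some term attached to $g_i$ satisfies
\begin{equation}
\label{eq:tiny}
0<c\,s_*^2\le2^{5N}t_i .
\end{equation}
If $c$ and $s_*$ are rational of bit size at most $B$, then $c\,s_*^2\ge2^{-3B}$. The last claim of (ii) follows. \qed

\section{Semidefinite programs on a grid}
\label{sec:grid}

We now describe the SDP problems to be encoded. Let $\nu\ge2$ and $\Gamma:=\{0,\dots,m\}^\nu$. For $J\in\Gamma$, put $|J|:=\max_kJ_k$. The unknowns are a scalar $\theta\ge0$ and arrays $t_1,\dots,t_p:\Gamma\to\R_{\ge0}$, where $t_i[J]$ depends only on the coordinates of $J$ in a given set $I_i$.

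A \emph{rule}, written $B^2\le A\cdot A'$, consists of three affine forms $A,A',B$ in $(\theta,t_1,\dots,t_p)$ with coefficients in $\N$, and of a \emph{domain} $\{J\in\Gamma:\Lambda J=\mathbf c\}$ with integer data $\Lambda,\mathbf c$. We write $A[J]$ for the value of $A$ at $(\theta,t_1[J],\dots,t_p[J])$. We abbreviate the rule $B^2\le A\cdot A$ by $B\le A$.

A \emph{program} specifies $\nu$, the sets $I_i$ and finitely many rules, except for their vectors $\mathbf c$. An \emph{instance} specifies $m$ and these vectors, whose entries must lie in $[-m,m]$. Let $\kappa:=16^\nu\omega^4$. Note that $\kappa$ does not depend on the rules, so it may occur in their coefficients. The unknowns form a \emph{weak solution} if, for each rule and each $J$ in its domain,
\[
B[J]^2\le\kappa^2\bigl(A[J]+\kappa^{|J|}\theta\bigr)\bigl(A'[J]+\kappa^{|J|}\theta\bigr).
\]
They form a \emph{strong solution} if they take values in $[0,1]$ and $\kappa^2B[J]^2\le A[J]\,A'[J]$ for each rule and each $J$ in its domain.

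\begin{proposition}
\label{th:grid}
For each program, there are a set $S$ satisfying Assumption~\ref{hyp} and an even integer $D_0$ with the following property. For each instance with $m$ large enough, put $D:=2m^3+D_0$. There is $f\in\Z[X]$ of degree at most $6$, whose coefficients are fixed integer polynomials in $m$ and the entries of the vectors $\mathbf c$, such that:

(i) $f-1\in\QM_{D+2}(S)$.

(ii) Every representation of $f$ of degree $D$ yields a weak solution. This solution is zero if the representation has degree $D-2$. If the representation is rational and $\theta>0$, its bit size is at least $(\log_2(1/\theta)-5m^3)/3$.

(iii) If there is a strong solution, then $f\in\QM_D(S)$. If there is one with $\theta>0$, then $f-\varepsilon\in\QM_D(S)$ for some $\varepsilon>0$.
\end{proposition}
\begin{proof}
We identify $J\in\Gamma$ with the point $x=J/m$. The unknown polynomials are the constant $\theta$, the $t_i\in\R[x_{I_i}]$, and auxiliary polynomials $w_k\in\R[x_k]$, indexed by $k$ modulo $\nu$. The $w_k$ will be small on the grid, and will relax the rules away from it. Put $w:=\sum_kw_k$.

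Each rule receives two variables $\xi,\xi'$ of its own and the polynomial $H:=|m\Lambda x-\mathbf c|^2$, where the norm is Euclidean. Each $k$ receives two variables $\zeta_k,\zeta_k'$. Consider
\begin{align*}
\Phi:={}&\sum_{\text{rules}}\Bigl((A+w+mH)\,\xi^4+(A'+w+mH)\,\xi'^4-2B\,\xi^2\xi'^2\Bigr)\\
&+\sum_k\bigl(\theta-w_k+m^5x_k^2\bigr)\zeta_k^4\\
&+\sum_k\bigl(8\omega^2w_k-w_{k+1}+m^{13}(mx_{k+1}-mx_k-1)^2\bigr)\zeta_k'^4 .
\end{align*}
For each unknown, we collect its occurrences with a plus sign in a form $a_i$, and those with a minus sign in a form $b_i$. This defines a pattern, whose $\xi$-variables are all the $\xi,\xi',\zeta_k,\zeta_k'$. It depends only on the program. The terms without unknowns form $\gamma$, and $\|\gamma\|_1=\bigo(m^{15})$. We apply Theorem~\ref{th:transfer} with $N:=m^3$ and $M:=m^{3\nu+50}$. This defines $S$ and $f$, and proves~(i).

\smallskip
(ii) Take the polynomials given by Theorem~\ref{th:transfer}(ii), and put $t_i[J]:=t_i(J/m)$. In $\Phi^+\ge0$, we first keep only $\zeta_k$ or only $\zeta_k'$. This gives $w_k(0)\le\omega^2\theta$, and $w_{k+1}((j+1)/m)\le8\omega^4w_k(j/m)$ for $0\le j<m$. By induction, $w_k(j/m)\le\omega^2\kappa^j\theta$, so $w(J/m)\le\nu\omega^2\kappa^{|J|}\theta$.

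Next, we keep only the two variables of one rule, and take $J$ in its domain, where $H$ vanishes. We get
\[
B[J]^2\le\omega^4\bigl(A[J]+w(J/m)\bigr)\bigl(A'[J]+w(J/m)\bigr).
\]
Since $\kappa\ge\nu\omega^4$, the arrays form a weak solution. The other claims are those of Theorem~\ref{th:transfer}(ii).

\smallskip
(iii) We interpolate a strong solution with the help of a truncated sine product. For a single variable $x$ and $0\le j\le m$, define the polynomials
\[
W(x):=mx\prod_{l=1}^{8m^2}\Bigl(1-\frac{m^2x^2}{l^2}\Bigr),\qquad e_j(x):=\Bigl(\frac{W(x-j/m)}{mx-j}\Bigr)^2 .
\]
For $|x|\le2$, the product of the omitted factors lies in $[\frac12,1]$. Hence $|\sin\pi mx|\le\pi|W(x)|\le2|\sin\pi mx|$ there. Recall that $\sum_{j\in\Z}\sin^2(\pi s)/(\pi(s-j))^2=1$, and that the term with $j$ nearest to $s$ is at least $4/\pi^2$. It follows that, on $[0,1]$,
\begin{equation}
\label{eq:W}
\begin{gathered}
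\tfrac14\le\sum_{j=0}^me_j\le4,\qquad(mx-j)^2e_j\le4W^2,\\
W(x+\tfrac1m)^2\le4W(x)^2,\qquad W^2\le4m^2x^2 .
\end{gathered}
\end{equation}
We write $G\preceq G'$ when $G'-G\in\BM_{\bigo(m^2)}$. This relation is preserved by sums, and by multiplication with an SOS of degree $\bigo(m^2)$. By the Markov--Luk\'acs theorem, the inequalities~\eqref{eq:W} hold for $\preceq$.

We keep the value of $\theta$ and put
\[
t_i(x):=\sum_{J\in\{0,\dots,m\}^{I_i}}t_i[J]\prod_{k\in I_i}e_{J_k}(x_k),\qquad w_k:=m^2W(x_k)^2+\frac{\theta}{2\omega^2}.
\]
These are SOS of degree $\bigo(m^2)$, with values $\bigo(m^2)$ on $[0,1]^\nu$. So they satisfy the degree and size conditions of Theorem~\ref{th:transfer}(iii) for large $m$. We now bound the three parts of $\Phi^-$ from below, for large $m$.

By~\eqref{eq:W}, the coefficient of $\zeta_k^4$ in $\Phi^-$ satisfies
\[
\frac{\theta}{2\omega}+m^5x_k^2-\omega m^2W(x_k)^2\succeq\frac{\theta}{2\omega}.
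\]

Let $\delta:=mx_{k+1}-mx_k-1$. The coefficient of $\zeta_k'^4$ is
\[
\frac{7\theta}{2\omega}+\omega m^2\bigl(8W(x_k)^2-W(x_{k+1})^2\bigr)+m^{13}\delta^2 .
\]
Write $W(x_{k+1})=W(x_k+\frac1m)+\delta R$ with $R\in\R[x_k,x_{k+1}]$. As $|W|\le1$ on $[0,2]$, Markov's inequality gives $|W'|=\bigo(m^4)$ there. Thus $|R|=\bigo(m^3)$ on $[0,1]^2$, and Lemma~\ref{th:cube}(b) in two variables gives $R^2\preceq\bigo(m^{10})$. Therefore
\[
W(x_{k+1})^2\preceq2W(x_k+\tfrac1m)^2+2\delta^2R^2\preceq8W(x_k)^2+\bigo(m^{10})\,\delta^2,
\]
and this coefficient is also $\succeq\theta/(2\omega)$.

Finally, consider one rule. For $J\in\Gamma$, put $E_J:=\prod_ke_{J_k}(x_k)$ and $n_J:=H(J/m)\in\N$. We have
\[
\sum_{J\in\Gamma}t_i[J]E_J=t_i\prod_{k\notin I_i}\sum_{j=0}^me_j(x_k),
\]
and likewise for constants. By~\eqref{eq:W}, it follows that
\[
4^{-\nu}\sum_JA[J]E_J\preceq A\preceq4^\nu\sum_JA[J]E_J,
\]
and the same holds for $A'$ and $B$. Non-negative quadratic polynomials are SOS, so $n_J\preceq2H+\bigo(1)\sum_k(mx_k-J_k)^2$. We multiply by $E_J$, sum over $J$ and use~\eqref{eq:W} to get
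\[
\sum_Jn_JE_J\preceq2\cdot4^\nu H+\bigo(m)\sum_kW(x_k)^2 .
\]
Let $\omega':=4^\nu\omega$, and let $C'$ be $\omega'$ times the sum of the coefficients of $B$. For large $m$, the last inequality implies $w/\omega+mH\succeq\theta/(2\omega^3)+C'\sum_Jn_JE_J$. So the contribution of the rule to $\Phi^-$ is
\begin{multline*}
\succeq\frac{\theta}{2\omega^3}(\xi^4+\xi'^4)\\
+\sum_JE_J\Bigl(\Bigl(\frac{A[J]}{\omega'}+C'n_J\Bigr)\xi^4+\Bigl(\frac{A'[J]}{\omega'}+C'n_J\Bigr)\xi'^4-2\omega'B[J]\,\xi^2\xi'^2\Bigr).
\end{multline*}
The factor of each $E_J$ is a positive semidefinite quadratic form in $(\xi^2,\xi'^2)$. If $n_J=0$, this holds because the solution is strong and $\kappa\ge\omega'^2$. If $n_J\ge1$, it holds because $C'\ge\omega'B[J]$.

Altogether, $\Phi^-$ dominates $\theta/(2\omega^3)$ times the sum of the fourth powers of the $n_\xi$ variables $\xi,\xi',\zeta_k,\zeta_k'$. This sum exceeds $1/n_\xi$ times the squared sum of their squares by an SOS. Theorem~\ref{th:transfer}(iii) thus applies with $\varepsilon=\theta/(2\omega^3n_\xi)$.
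\end{proof}

\section{Bit size at the least degree}
\label{sec:size}

\begin{theorem}
\label{th:size}
There are a set $S$ satisfying Assumption~\ref{hyp}, an even integer $D_0$ and, for every large even $m$, a polynomial $f_m\in\Z[X]$ of degree at most $6$ and bit size $\bigo(\log m)$ such that:

(i) $f_m\ge1$ on $S$ and $D(f_m)=2m^3+D_0$. The polynomial $f_m$ is interior to $\QM_{D(f_m)}(S)$, and it has rational representations of degree $D(f_m)$.

(ii) Every rational representation of $f_m$ of degree $D(f_m)$ has bit size at least $2^{m-2}$, whatever its number of squares.

(iii) $f_m$ has a rational representation of degree $D(f_m)+2$ and total size $m^{\bigo(1)}$.
\end{theorem}
\begin{proof}
We use two chains of squarings. One forces $\theta$ to be tiny, and the other forces it to be positive. Let $\nu:=2$ and $G:=4\kappa^9$. The arrays $\alpha,\beta$ depend on $J_1$, and the arrays $\alpha',\beta'$ depend on $J_2$. The rules are as follows.
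\[
\begin{array}{l|ll}
\text{domain}&\text{first chain}&\text{second chain}\\\hline
J=(0,0)&4\kappa^6\theta\le\alpha&1\le\kappa^3G\,\beta\\
J_2=J_1+1&\alpha^2\le\theta\cdot\alpha'&\beta^2\le1\cdot\beta'\\
J_1=J_2+1&\alpha'^2\le\theta\cdot\alpha&\beta'^2\le1\cdot\beta\\
J=(m,0)&\alpha\le1&\beta\le\theta
\end{array}
\]
Let $S$ and $f_m$ be given by Proposition~\ref{th:grid}. The coefficients of $f_m$ are fixed integer polynomials in $m$, so their bit size is $\bigo(\log m)$. Direct substitution shows that
\[
\theta=G^{-2^m},\qquad\alpha[j]=\alpha'[j]=\kappa^{-2}G^{2^j}\theta,\qquad\beta[j]=\beta'[j]=\kappa^{-2}G^{-2^j}
\]
is a strong solution.

We claim that every weak solution satisfies $0<\theta\le2^{-2^m}$. Let $\alpha_j$ be $\alpha[j]$ for even $j$ and $\alpha'[j]$ for odd $j$, and define $\beta_j$ in the same way. If $\theta=0$, the second chain gives $\beta_0>0$, $\beta_j^2\le\kappa^2\beta_{j+1}$ and $\beta_m=0$, which is impossible. So $\theta>0$, and we may put $Z_j:=\alpha_j/(\kappa^{j+5}\theta)$.

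The first rule gives $4\kappa^6\theta\le\kappa(\alpha_0+\theta)$, whence $Z_0\ge3$. For $j<m$, we have
\[
\alpha_j^2\le\kappa^2(\theta+\kappa^{j+1}\theta)(\alpha_{j+1}+\kappa^{j+1}\theta)\le\kappa^{2j+10}\theta^2(Z_{j+1}+1).
\]
Thus $Z_{j+1}\ge Z_j^2-1$, and $Z_j\ge2^{2^j}+1$ by induction. The last rule gives $\alpha_m\le\kappa(1+\kappa^m\theta)$, so $(Z_m-1)\kappa^{m+5}\theta\le\kappa$. This proves the claim.

Let $D:=2m^3+D_0$. Since zero is not a weak solution, Proposition~\ref{th:grid}(ii) shows that $f_m\notin\QM_{D-2}(S)$. By Proposition~\ref{th:grid}(iii), $f_m-\varepsilon\in\QM_D(S)$ for some $\varepsilon>0$. By Proposition~\ref{th:grid}(i), $f_m-1\in\QM_{D+2}(S)$. Claims (i) and (iii) now follow from Lemma~\ref{th:round}. Finally, Proposition~\ref{th:grid}(ii) bounds the bit size in degree $D$ from below by $(2^m-5m^3)/3$, which is at least $2^{m-2}$ for large $m$.
\end{proof}

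Given a large $\tau$, we can choose $m=2^{\Theta(\tau)}$ so that $f_m$ has bit size at most $\tau$. The bound in~(ii) is then $2^{2^{\Omega(\tau)}}$, and the size in~(iii) is $2^{\bigo(\tau)}$.

\begin{remark}
\label{rk:upper}
The doubly exponential order cannot be exceeded. Fix $d$ and a set $S$ satisfying Assumption~\ref{hyp}. If $f$ is positive on $S$, its minimum is at least $2^{-\bigo(\tau)}$~\cite{JPT}. The degree bound of~\cite{BM} is polynomial in the ratio between the norm of $f$ and this minimum, so $D(f)\le2^{\bigo(\tau)}$. The tuples of Gram matrices of the representations of degree $D(f)$ form a convex subset of $\R^k$, with $k=2^{\bigo(\tau)}$. It is defined by linear equations and by the signs of principal minors, whose degrees $\delta$ and bit sizes $\sigma$ are $2^{\bigo(\tau)}$. By~\cite{SZ}, if such a convex semi-algebraic set has a rational point, it has one of bit size $\sigma\delta^{\bigo(k^3)}$. After $LDL^T$ decompositions, we conclude that if $f$ has a rational representation of least degree, then it has one of bit size $2^{2^{\bigo(\tau)}}$.
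\end{remark}

We now let the constraints generate the number $1/m$.

\begin{corollary}
\label{th:triple}
There are constants $n_0,d_0,\tau_0$ with the following property. For all integers $l\ge1$, $d\ge d_0$ and $\tau\ge\tau_0$, there are a set $S_l\subset\R^{n_0+l}$ satisfying Assumption~\ref{hyp}, with $\bigo(l)$ constraints, and an integer polynomial $F_l$ positive on $S_l$. All these polynomials have degree at most $d$ and bit size $\tau+\bigo(l\log d)$. The polynomial $F_l$ is interior to $\QM_{D(F_l)}(S_l)$, and every rational representation of $F_l$ of degree $D(F_l)$ has bit size at least $\frac14\,2^{2^{\tau d^l}}$.
\end{corollary}
\begin{proof}
Write $f_m=m^cF(X,1/m)$, where $c\in\N$ and the integer polynomial $F$ are fixed. Take $m:=2^{\tau d^l}$. We add variables $w_0,\dots,w_l,\zeta$, and put $E_0:=2^\tau w_0-1$ and $E_i:=w_i-w_{i-1}^d$ for $1\le i\le l$. The common zero $\bar w$ of the $E_i$ lies in $(0,1)^{l+1}$, and $\bar w_l=1/m$. The constraints of $S_l$ are those of $S$, the $\zeta^2\pm E_i$, the $1-w_i^2$ and $1-\zeta^2$. The new ones are positive at $w=\bar w$, $\zeta=\frac12$, so Assumption~\ref{hyp} holds.

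We have $w_0-\bar w_0=2^{-\tau}E_0$ and $w_i-\bar w_i=E_i+(w_{i-1}^d-\bar w_{i-1}^d)$. By induction,
\[
F(X,w_l)-F(X,1/m)=\sum_iR_iE_i,\qquad\deg R_i=\bigo(ld),\quad\|R_i\|_1=\bigo(d^l).
\]
Moreover,
\[
4R_iE_i=(R_i+1)^2(\zeta^2+E_i)+(R_i-1)^2(\zeta^2-E_i)-2\zeta^2(R_i^2+1).
\]
By Lemma~\ref{th:cube}(a), there is an integer $K=\bigo(ld^{2l})$ such that $F_l:=F(X,w_l)+K\zeta^2$ satisfies $F_l-m^{-c}f_m\in\QM_{\bigo(ld)}(S_l)$. For large $\tau_0$, this degree is below $D(f_m)$. Hence $F_l-\varepsilon\in\QM_{D(f_m)}(S_l)$ for some $\varepsilon>0$.

Conversely, substitute $w=\bar w$ and $\zeta=0$ in a representation of $F_l$, and multiply the weights by $m^c$. The result is a representation of $f_m$ of the same degree. So $D(F_l)=D(f_m)$, and Lemma~\ref{th:round} gives the interior property. In this degree, the new representation has a term satisfying~\eqref{eq:tiny} with $N=m^3$ and $t_i=\theta\le2^{-2^m}$. The substitution has not changed $s_*$, because $s$ already had degree at most $N-2$. The original weight is smaller than the new one. So the original term satisfies~\eqref{eq:tiny} too, and the bound $2^{m-2}$ follows as before.
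\end{proof}

\section{Complexity of the least degree}
\label{sec:hard}

For fixed $S$ and $d$, positivity of $f$ on $S$ is decidable in time polynomial in $\tau$~\cite{Collins}. Under Assumption~\ref{hyp}, the integer $D(f)$ has only $\bigo(\tau)$ bits, by Remark~\ref{rk:upper}. Nevertheless, it cannot in general be computed in polynomial time.

\begin{theorem}
\label{th:hard}
There is a set $S$ satisfying Assumption~\ref{hyp} for which the following problem is EXPTIME-hard under polynomial time many-one reductions: given $f\in\Z[X]$ of degree at most $6$ and an even integer $D$ in binary, decide whether $f\in\QM_D(S)$. This remains true under the promise that $f\ge1$ on $S$ and $D(f)\in\{D,D+2\}$. In particular, no algorithm computes $D(f)$ for these inputs in time polynomial in the bit size of $f$.
\end{theorem}
\begin{proof}
We use the classical description of a computation table by Horn clauses (see e.g.~\cite{Papadimitriou} for the table method). The value $0$ will stand for ``true''.

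By padding, there is an EXPTIME-complete language $\mathcal L\subseteq\{0,1\}^*$ decidable in time $2^{\bigo(k)}$ on words of length $k$. It suffices to treat long words. For such a word $\mathbf w$, let $e$ be the integer with binary expansion $1\mathbf w$. Fix a one-tape Turing machine which starts on cell $1$, with all cells blank except for a mark in cell $e$. It recovers $\mathbf w$ by counting, and decides whether $\mathbf w\in\mathcal L$. It then returns to cell $1$, erases it, and stays there in an accepting or a rejecting state. We may assume that it never visits cell $0$, and that it reaches its final configuration in fewer than $m-1$ steps, where $m:=e^c$ for a fixed integer $c\ge2$.

For $0\le i,j\le m$, let $\Theta(i,j)$ record the content of cell $j$ at time $i$, together with the state if the head is there. These records belong to a fixed finite alphabet. There is a fixed function $\delta$ such that
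\[
\Theta(i,j)=\delta\bigl(\Theta(i-1,j-1),\Theta(i-1,j),\Theta(i-1,j+1)\bigr)\qquad(i\ge1,\ 0<j<m).
\]
The rest of the table is covered by six \emph{boundary pieces}, on each of which $\Theta$ is a fixed letter. They are the columns $j=0$ and $j=m$, and the parts $j=1$, $2\le j\le e-1$, $j=e$ and $j\ge e+1$ of the row $i=0$. There is also a letter $\bot$ such that $\Theta(m,1)=\bot$ if and only if $\mathbf w\notin\mathcal L$.

Let $\nu:=10$. We view $J$ as four pairs $P_1,\dots,P_4$ and two slack coordinates. The slack coordinates turn the inequalities describing a boundary piece into equations. For each letter $\sigma$ and $l=1,\dots,4$, take an array $t_{\sigma,l}$ depending on $P_l$. The rules are as follows, for all letters $\sigma,\sigma_1,\sigma_2,\sigma_3$.
\[
\begin{array}{l|l}
\text{domain}&\text{rule}\\\hline
J=0&2\kappa\theta\le0\\
P_4\text{ in a boundary piece with letter }\sigma&t_{\sigma,4}\le0\\
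P_l=P_4\ \ (\text{one rule for each }l\le3)&t_{\sigma,l}\le\kappa\,t_{\sigma,4}\\
P_l=P_4+(-1,l-2)\text{ for all }l\le3&t_{\delta(\sigma_1,\sigma_2,\sigma_3),4}\le\kappa\sum_{l\le3}t_{\sigma_l,l}\\
P_4=(m,1)&1\le\kappa\,t_{\bot,4}
\end{array}
\]
Only $m$ and the vectors $\mathbf c$ depend on $\mathbf w$. So Proposition~\ref{th:grid} provides a fixed set $S$, and it provides $f$ and $D=2m^3+D_0$ in time polynomial in the length of $\mathbf w$. Zero is not a weak solution, because of the last rule. Hence $D(f)\in\{D,D+2\}$, and $f\ge1$ on $S$.

Suppose that $\mathbf w\in\mathcal L$. Put $\theta:=0$, and let $t_{\sigma,l}[P]$ be $0$ if $\Theta(P)=\sigma$ and $1$ otherwise. This is a strong solution, so $f\in\QM_D(S)$.

Conversely, suppose that $f\in\QM_D(S)$, and take a weak solution. The first rule gives $2\kappa\theta\le\kappa\theta$, so $\theta=0$. In each rule $B\le A$, the equality $A[J]=0$ now forces $B[J]=0$. By induction on the time, $t_{\Theta(P),l}[P]=0$ for all $P$ and $l$. The last rule gives $t_{\bot,4}[(m,1)]>0$. Therefore $\Theta(m,1)\ne\bot$, that is, $\mathbf w\in\mathcal L$.

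The final claim follows because $\mathrm P\ne\mathrm{EXPTIME}$, by the time hierarchy theorem.
\end{proof}

On the instances of Theorems~\ref{th:size} and~\ref{th:hard}, the polynomial $f-1$ has a representation of degree $D(f)+2$. The obstacles therefore come from requiring the least degree. By Lemma~\ref{th:round}, the natural remedy for~$\putinarsos$ is to increase $D$ until $f$ minus a prescribed margin, smaller than its minimum on $S$, lies in $\QM_D(S)$.

\end{document}
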